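# How Fast May the Loss Grow? The Limits of Stochastic Gradient Descent for Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free guarantees for stochastic gradient descent (SGD) on linear predictors are usually proved for losses of at most quadratic growth, which leaves out the exponential loss. We determine how far this restriction can be relaxed, for bounded inputs and convex nonincreasing margin losses.

Consider unprojected SGD with learning rates at most one, weight decay of at most one half per step, and arbitrary averaging weights, all fixed in advance. It can compete with the unit ball at rate $T^{-1/2}$ if and only if the loss grows at most *quartically*. Its best rate is of order $T^{-2/q}$ for the $q$-th power of the hinge loss with $q\ge4$, and of order $(\ln T)^{-2}$ for the exponential loss.

For the exponential loss, averaged unregularized SGD with a constant rate $\eta_T$ is consistent for all distributions exactly when $\eta_TT\to\infty$ and $\eta_TT=O(\ln^2T)$. We also construct a single linearly separable distribution in the plane that defeats every schedule $ct^{-a}$ with $c>0$ and $0<a<1$. On it, the iterates almost surely misclassify at least half of the data infinitely often.

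## 1. Introduction

Suppose that a label $Y\in\{\pm1\}$ is to be predicted from an input $X$ in the unit ball of a separable Hilbert space. Write $Z=YX$. Given a convex loss $\ell$, the risk of a weight vector $w$ is

$$Q(w)=E\,\ell(w^TZ).\qquad(1)$$

Zhang (2004) showed that averaged SGD, without projection or penalty, competes with any fixed weight vector at rate $T^{-1/2}$. The guarantee is uniform over distributions and does not require (1) to have a minimizer. It does require $(\ell')^2\le A\ell+B$ for some constants $A$ and $B$. Zhang introduced this condition as a simplification, and pointed out that it excludes the exponential loss of AdaBoost.

The condition limits the loss to quadratic growth, and so do the more recent analyses of Telgarsky (2022) and Jacobsen and Cutkosky (2023). Losses of polynomial degree $q$ were treated by Lin et al. (2016) for batch descent and by Lin and Zhou (2018) for SGD. Their learning rates decay at least as fast as $t^{-1+1/q}$, so the resulting bounds are no better than $T^{-1/q}$. We know of no matching lower bounds, and of no sharp result for the exponential loss.

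We show that the answer is governed by the radius $r_T$ at which the loss reaches the value $T$. For losses of regular superquadratic growth, the learning rates can safely sum to order $r_T^2$. In the other direction, no choice of learning rates, penalties and averaging in the class above gives a rate better than $r_T^{-2}$. For the exponential loss, exceeding the safe order can also destroy the classification accuracy, so truncating the predictions does not help.

Like Zhang's theorem, our results concern guarantees over all distributions. The lower bounds make no claim about classes in which a minimizer of bounded norm is promised.

## 2. The Method

Let $Z_1,Z_2,\ldots$ be independent copies of $Z$. Fix a choice of subgradient $\ell'$ and put $f=-\ell'$. Starting at $w_0=0$, SGD computes

$$w_t=(1-\eta_t\lambda_t)w_{t-1}+\eta_tf(w_{t-1}^TZ_t)Z_t.\qquad(2)$$

Unless stated otherwise, $\lambda_t=0$. We write

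$$\tau_t=\sum_{s\le t}\eta_s,\qquad v_T=\frac1{\tau_T}\sum_{t=1}^T\eta_tw_{t-1}.$$

Our lower bound allows more freedom. A *procedure* of length $T$ consists of three deterministic choices:

- rates $\eta_t\in[0,1]$;
- penalties $\lambda_t\ge0$ with $\eta_t\lambda_t\le1/2$;
- weights $\alpha_0,\ldots,\alpha_T\ge0$ that sum to one.

It outputs $v=\sum_t\alpha_tw_t$. The best distribution-free rate is

$$\mathcal E_T=\inf_{\text{procedures}}\ \sup_{\text{distributions}}\Big[E\,Q(v)-\inf_{\|u\|\le1}Q(u)\Big].$$

SGD projected onto the unit ball achieves $O(T^{-1/2})$ for every loss considered here, because the loss is Lipschitz on $[-1,1]$. Any slower rate is therefore a limitation of the rule (2).

## 3. A Shifted One-step Inequality

The usual one-step analysis leaves a squared gradient, which must then be bounded by the loss at the current iterate. We move this term into the argument of the comparator's loss instead.

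Let $\|z\|\le1$, $m=w^Tz$, $\Delta=\eta f(m)$ and $w'=w+\Delta z$. For any $u$,

$$\begin{aligned}\|w'-u\|^2-\|w-u\|^2&\le2\Delta(m-u^Tz)+\Delta^2\\&=2\eta f(m)\,\big(m-(u^Tz-\Delta)\big)-\Delta^2\\&\le2\eta\,[\ell(u^Tz-\Delta)-\ell(m)]-\Delta^2.\qquad(3)\end{aligned}$$

The last line is the subgradient inequality at $m$. The squared step now has a negative sign, and it will pay for the shift.

## 4. Growth of the Loss

Throughout, $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing and not constant on $[0,\infty)$, with $\ell(0)=1$. Thus $f$ is nonnegative and nonincreasing, and we can fix $b\in(0,1]$ with $\beta=f(b)>0$. Constants in asymptotic notation may depend on $\ell$. Define

$$r_T=\min\{r\ge1:\ell(-r)\ge T\},\qquad A(\rho)=\sup_{1\le s\le\rho}\frac{\ell(-s)}{s^2}.$$

By convexity,

$$\ell(-Kr_T)\ge K(T-1)\quad\text{for all }K\ge1.\qquad(4)$$

Some of our results use the following regularity condition.

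**Assumption 4.1** *There are $q>2$ and $\kappa\ge1$ such that $\ell(-s)\le\kappa(s/r)^q\,\ell(-r)$ whenever $1\le s\le r$.*

The main examples are:

- Power hinge: $\ell(m)=\max(0,1-m)^q$ with $q>2$. Here $r_T\sim T^{1/q}$.
- Exponential: $\ell(m)=e^{-m}$. Here $r_T=\ln T$ for $T\ge3$.

For large $T$ we have $\ell(-r_T)=T$. Assumption 4.1 then gives $r_T^q\le\kappa T$, and

$$\eta A(2\rho)\le\kappa\,\frac{\eta T}{r_T^2}\Big(\frac{2\rho}{r_T}\Big)^{q-2}\quad\text{for }1\le\rho\le r_T/2.\qquad(5)$$

The next lemma does not need the assumption. Let $L(u)=f(-2\max(1,\|u\|))$.

**Lemma 4.1** *If $\rho\ge1$, $\|w\|\le\rho$ and $\eta A(2\rho)\le1/8$, then for every $u$,*

$$\|w'-u\|^2-\|w-u\|^2\le2\eta\,[\ell(u^Tz)-\ell(w^Tz)]+\eta^2L(u)^2.$$

*Proof.* Convexity gives $f(m)\le\ell(-2\rho)/\rho\le4\rho A(2\rho)$, so $\Delta\le\rho/2$. Put $R=\max(1,\|u\|)$.

If $\Delta\ge R$, then

$$2\eta\,\ell(u^Tz-\Delta)\le2\eta\,\ell(-2\Delta)\le8\eta A(2\rho)\Delta^2\le\Delta^2.$$

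If $\Delta<R$, then $\ell(u^Tz-\Delta)\le\ell(u^Tz)+L(u)\Delta$, and $2\eta L(u)\Delta-\Delta^2\le\eta^2L(u)^2$.

In both cases the claim follows from (3). □

## 5. The Distribution-free Rate

### 5.1. Regret and Risk Bounds

**Theorem 5.1** *Let $\rho_t=\max(1,\sqrt{3\tau_t})$. Suppose that the rates are positive, with $\eta_tf(-2)^2\le1$ and $\eta_tA(2\rho_t)\le1/8$ for all $t\le T$. Then for every data sequence and every $u$,*

$$\sum_{t=1}^T\eta_t\,[\ell(w_{t-1}^TZ_t)-\ell(u^TZ_t)]\le\frac{\|u\|^2}2+\frac{L(u)^2}2\sum_{t=1}^T\eta_t^2.$$

*Consequently, for every distribution,*

$$E\,Q(v_T)\le\inf_u\Big[Q(u)+\frac{\|u\|^2+L(u)^2\sum_t\eta_t^2}{2\tau_T}\Big].$$

*Proof.* Suppose $\|w_{t-1}\|^2\le3\tau_{t-1}$. Then Lemma 4.1 applies at step $t$, and with $u=0$ it gives

$$\|w_t\|^2\le\|w_{t-1}\|^2+2\eta_t+\eta_t^2f(-2)^2\le3\tau_t.$$

By induction the lemma applies at every step. Summing it proves the first bound. The second follows by taking expectations and using Jensen's inequality. □

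An induction on the norm also appears in Lin et al. (2016). The gain here comes from (3). For a loss of degree $q>2$, it permits rates of order $t^{-1+2/q}$ in place of $t^{-1+1/q}$. For the exponential loss, $A(\rho)\le e^\rho$, so the theorem covers $\eta_t=c\ln(t+1)/t$ for small $c>0$.

### 5.2. A Lower Bound for All Procedures

Shrinking a feature by a factor $\gamma$ slows the learning of its margin about as much as showing the feature only with probability $\gamma^2$. A procedure that learns the rare feature must therefore put a weight of order $1/\gamma$ on the small one. That weight is costly on a point that the sample has missed.

**Theorem 5.2** *There is $c>0$, depending only on $\ell$, with the following property. For every $T\ge2$ and every procedure, there is a two-point distribution of $Z$ on $[-1,1]$ for which*

$$Q(v)-\inf_{|u|\le1}Q(u)\ge c/r_T^2$$

*holds both with probability at least $0.9$ and in expectation.*

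*Proof.* Set

$$c_0=\min(\beta,b/2),\quad C_0=2+\frac{f(0)}{c_0},\quad\epsilon_0=\frac b{20C_0},\quad\gamma=\frac{\epsilon_0}{40r_T},\quad p=\gamma^2.$$

Let $d_t=1-\eta_t\lambda_t\in[1/2,1]$, and define the deterministic sequence

$$x_0=0,\qquad x_t=d_tx_{t-1}+p\,\eta_tf(x_{t-1}).$$

*Case 1: $\sum_t\alpha_tx_t\ge\epsilon_0$.* Let $Z=-1$ with probability $1/(10T)$, and $Z=\gamma$ otherwise. With probability at least $0.9$ the point $-1$ is never drawn. Then $w_t=x_t/\gamma$, so $v\ge40r_T$. By (4),

$$Q(v)\ge\frac{40(T-1)}{10T}\ge2.$$

Since $Q\ge0$ and $Q(0)=1$, both claims follow.

*Case 2: $\sum_t\alpha_tx_t<\epsilon_0$.* Let $Z=1$ with probability $p$, and $Z=0$ otherwise. The iterates are then nonnegative. Starting from $U_0=M_0=0$, define

$$U_t=d_tU_{t-1}+Z_t\eta_tf(x_{t-1}),\qquad M_t=\min(1,\,d_tM_{t-1}+Z_t\eta_t).$$

We claim that

$$w_t\le x_t+U_t+f(0)M_t.\qquad(6)$$

If $w_{t-1}\le x_{t-1}$, then $w_t\le d_tx_{t-1}+f(0)Z_t\eta_t$, and (6) holds because $Z_t\eta_t\le M_t$. Otherwise $f(w_{t-1})\le f(x_{t-1})$. Then (6) follows from its predecessor, using $d_tx_{t-1}\le x_t$ and $d_tM_{t-1}\le M_t$.

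A second induction shows that $x_t\ge c_0EM_t$. If $x_{t-1}\le b$, then

$$x_t\ge d_tc_0EM_{t-1}+\beta p\eta_t\ge c_0EM_t.$$

If $x_{t-1}>b$, then $x_t\ge b/2\ge c_0EM_t$.

Since $EU_t=x_t$, (6) gives $Ew_t\le C_0x_t$, and hence $Ev\le b/20$. By Markov's inequality, $v\le b/2$ with probability at least $0.9$. Finally,

$$Q(v)-Q(b)=p\,[\ell(v)-\ell(b)]\ge p\beta(b-v).$$

This is at least $p\beta b/2$, both on that event and in expectation. □

### 5.3. The Quartic Threshold

**Theorem 5.3**

*(a) $\mathcal E_T=O(T^{-1/2})$ if and only if $\ell(-r)=O(r^4)$ as $r\to\infty$.*

*(b) Under Assumption 4.1, there are $c,C>0$ such that for all large $T$,*

$$c\,r_T^{-2}\le\mathcal E_T\le C\,(r_T^{-2}+T^{-1/2}).$$

*In particular, $\mathcal E_T=\Theta(T^{-2/q})$ for the power hinge with $q\ge4$, and $\mathcal E_T=\Theta((\ln T)^{-2})$ for the exponential loss. All the upper bounds are attained by $v_T$ with a constant rate and no penalty.*

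*Proof.* With a constant rate $\eta$, Theorem 5.1 bounds the gap to the unit ball by

$$\frac1{2\eta T}+\frac{\eta f(-2)^2}2.$$

In the choices below $\eta\to0$ and $\eta T\to\infty$. For large $T$ it therefore suffices to check that $\eta A(2\sqrt{3\eta T})\le1/8$.

(a) Suppose $\ell(-r)\le Kr^4$ for $r\ge1$. Then $\eta A(2\sqrt{3\eta T})\le12K\eta^2T$, so we may take $\eta=(96KT)^{-1/2}$.

Conversely, suppose $\mathcal E_T=O(T^{-1/2})$. Theorem 5.2 gives $r_T\ge c'T^{1/4}$ for some $c'>0$. Hence $\ell(-c'T^{1/4})\le T$ for all large $T$, which is quartic growth.

(b) Take $\eta=\min(r_T^2,\sqrt T)/(12\kappa T)$ and apply (5). The lower bound is Theorem 5.2. □

Zhang (2004) inferred from an upper bound that elaborate learning rate schemes gain little over a constant rate. For the exponential loss and the power hinge with $q\ge4$, Theorem 5.3 proves this for the worst-case risk itself. Adding a ridge penalty does not change the order either.

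## 6. Consistency for a Fixed Distribution

The distributions in Theorem 5.2 depend on $T$, so one might hope that larger rates are eventually safe for each fixed distribution. They are not.

For each horizon $T$, run SGD with a constant rate $\eta_T>0$. Call the sequence $(\eta_T)$ *universally consistent* if, for every distribution, $Q(v_T)\to Q_*=\inf_wQ(w)$ in probability.

**Theorem 6.1** *Under Assumption 4.1, $(\eta_T)$ is universally consistent if and only if*

$$\eta_TT\to\infty\qquad\text{and}\qquad\eta_TT=O(r_T^2).$$

*Proof.* Write $\eta=\eta_T$ and $\tau=\eta T$.

*Sufficiency.* Suppose $\tau\le Kr_T^2$. Then $\eta\to0$, because $r_T^2=o(T)$. Since $K$ may be large, Theorem 5.1 need not apply. However, by (5) there is a fixed $\theta>0$ such that $\rho=\theta\sqrt\tau$ satisfies $\eta A(2\rho)\le1/8$ for large $T$.

Let $\nu$ be the smaller of $T$ and the first $t$ with $\|w_t\|>\rho$. Fix $u$ with $Q(u)\le Q_*+\epsilon$. The event $\{t\le\nu\}$ is determined before $Z_t$ is drawn, so summing Lemma 4.1 gives

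$$\begin{aligned}E\|w_\nu-u\|^2+2\eta\,E\sum_{t\le\nu}[Q(w_{t-1})-Q_*]&\le\|u\|^2+2\epsilon\tau+\eta\tau L(u)^2\\&=(2\epsilon+o(1))\tau.\end{aligned}$$

Both terms on the left are nonnegative. The first gives $P(\nu<T)\le2\epsilon/\theta^2+o(1)$. By convexity, the second gives

$$E[(Q(v_T)-Q_*)\mathbf 1_{\nu=T}]\le\epsilon+o(1).$$

Neither $\nu$ nor $\theta$ depends on $\epsilon$, so consistency follows.

*Necessity of $\tau\to\infty$.* Suppose $\tau$ is bounded along a subsequence. Take $Z\equiv\gamma$, with $\gamma>0$ so small that $f(0)\gamma^2\tau\le b/2$ there. Along that subsequence, $Q(v_T)\ge\ell(b/2)>\ell(b)\ge Q_*$.

*Necessity of $\tau=O(r_T^2)$.* Suppose $\tau/r_T^2$ is unbounded. Put $\pi_k=2^{-k-1}$ and $c_1=\frac12\min(b,\beta/4)$. Choose increasing horizons $T=T_k$ with

$$\pi_kT\ge k,\qquad c_1\sqrt{\pi_k\tau}\ge4r_T/\pi_k,$$

and set $\gamma_k=(\pi_k\tau)^{-1/2}\le1$. Let $e_1,e_2,\ldots$ be orthonormal. Give mass $\pi_k$ to $\gamma_ke_k$, mass $\pi_k/T_k$ to $-e_k$, and the remaining mass to $0$.

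At horizon $T=T_k$, two events hold with probability tending to one: $-e_k$ is never drawn, and $\gamma_ke_k$ appears at least $\pi_kT/4$ times in the first $\lfloor T/2\rfloor$ steps. After $N$ such appearances, coordinate $k$ of the iterate is at least $\min(b/\gamma_k,\beta\eta\gamma_kN)$. So coordinate $k$ of $v_T$ is at least $c_1\sqrt{\pi_k\tau}$. By (4),

$$Q(v_T)\ge\frac{\pi_k}T\cdot\frac4{\pi_k}(T-1)\ge2,$$

whereas $Q_*\le1$. □

For example, the customary choice $\eta_T=T^{-1/2}$ is universally consistent for the power hinge with $q>2$ exactly when $q\le4$. It is not universally consistent for the exponential loss.

## 7. A Separable Example in the Plane

The large risks above come from rare points, and they leave open whether the sign of the predictor still classifies well. The distinction matters: AdaBoost can be run for polynomially many rounds and remain consistent as a classifier (Bartlett & Traskin, 2007). We now show that SGD on the exponential loss fails in this sense too, at the threshold of Theorem 6.1.

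Gradient methods are known to diverge on fast-growing losses when the initial point is far away (Asi & Duchi, 2019) or the step is large (Wu et al., 2023). In our example the method starts at zero, the distribution is fixed, and the rates can be scaled down by any constant. Let $\mathrm{err}(w)=P(w^TZ\le0)$.

**Theorem 7.1** *Let $\ell(m)=e^{-m}$. Let $\eta_T\to0$ with $\limsup_T\eta_TT/\ln^2T=\infty$. There are horizons $T_k\to\infty$ and a distribution on the unit disc with $\mathrm{err}((0,1))=0$ such that:*

*(a) If SGD is run with the constant rate $\eta_{T_k}$, then with probability tending to one both $w_{T_k}$ and $v_{T_k}$ have error at least $1/2$.*

*(b) For every $c>0$ and $0<a<1$, if SGD is run with rate $ct^{-a}$ at step $t$, then almost surely $\mathrm{err}(w_t)\ge1/2$ for infinitely many $t$.*

Part (b) includes the Robbins–Monro schedules, which have $1/2<a<1$. By contrast, with the logistic loss and the rates of part (a), Theorem 5.2 of Zhang (2004) gives $E\,\mathrm{err}(v_{T_k})\to0$ on the same distribution.

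### 7.1. Construction

We allow points of norm up to $\sqrt2$. Dividing the points by $\sqrt2$ and doubling the rates leaves every margin $w^Tz$ unchanged, and the hypotheses are insensitive to such a factor.

The support consists of two families, each of total mass $1/2$:

$$z_j^+=\gamma_j(1,1),\qquad z_j^-=(-1,\delta_j),\qquad j=0,1,2,\ldots$$

Their masses are $p_j^+$ and $p_j^-$. All second coordinates will be positive, so $(0,1)$ separates the data.

Start with $\gamma_0=1$, $\delta_0=1/4$ and $T_0=1$. At stage $k\ge1$, let $\mu$ be the minimum of $1/4$ and all $\gamma_j,\delta_j,p_j^\pm$ with $1\le j<k$. Put

$$p_k^+=\frac{4^{-k-1}}{T_{k-1}},\qquad K=\frac{200e^2k^2}{p_k^+\mu^2}.$$

For a horizon $T$, write $\eta=\eta_T$ and $n=\min(T,\lceil\eta^{-2}\rceil)$. Along a subsequence of horizons we have $n\to\infty$ and $\eta n/\ln^2n\to\infty$. Choose $T_k=T>T_{k-1}$ from this subsequence, and set

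$$\gamma_k=\frac\mu{10\ln n},\qquad\delta_k=\frac1n,\qquad p_k^-=\frac kn.$$

We take $T$ large enough that

$$K\le\ln n,\qquad\eta\ge\frac{K\ln^2n}n,\qquad p_k^-\le p_k^+,\qquad\gamma_k\ge\frac1n.$$

Finitely many further largeness requirements appear below. Each depends only on $k$ and the earlier stages. Finally, $p_0^\pm$ receive the remaining mass of their families, which is at least $1/4$.

At stage $k$, call the points with $j<k$ *old*. Every old point has mass and second coordinate at least $\mu$. Let $\sigma$ be the first time that $z_k^-$ is drawn, and let $s=\lceil\sqrt{\ln n}\rceil$. Let $G_k$ be the event that all of the following hold.

1. No point with $j>k$ is drawn up to time $T$.
2. We have $n/k^2<\sigma\le n/2$.
3. The point $z_k^+$ is drawn at least $p_k^+n/(2k^2)$ times up to time $n/k^2$.
4. For every $t\ge s$, each old $z_j^-$ is drawn in $(t,t+\ln^2t]$.
5. The family changes between consecutive samples at least $T/8$ times within $[T/2,T-1]$.

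Item 1 fails with probability at most $4^{-k}$, and item 2 with probability at most $1/k+e^{-k/3}$. Item 4 fails with probability at most $k\sum_{t\ge s}(1-\mu)^{\ln^2t-1}$. This bound tends to zero as $T$ grows. By Chebyshev's inequality, so do the failure probabilities of items 3 and 5. We make each of these three at most $1/k$, so that $P(G_k)\to1$.

### 7.2. The First Large Step

Every update adds $g(1,1)$ or $g(-1,\delta_j)$ for some $g>0$, which we call its *size*. Let $P_t$ and $N_t$ be the total sizes of the plus and minus steps up to time $t$. Then

$$w_{t,1}=P_t-N_t,\qquad P_t\le w_{t,2}\le P_t+N_t/4.\qquad(7)$$

Put $D_t=w_{t,1}-\mu P_t$, and define the cones

$$C_+=\{w:0\le w_2\le2w_1\},\qquad C_-=\{w:0\le w_2\le-w_1/2\}.$$

**Lemma 7.1** *Assume $G_k$, and let all rates up to time $\sigma$ be at least $K\ln^2n/n$. Suppose that $\|w_{\sigma-1}\|_\infty\le n$, and that there is $t_1<\sigma$ such that:*

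- *$D_{t_1}\ge-\ln n$;*
- *at all times in $(t_1,\sigma)$, the rates and the sizes of minus steps are at most one.*

*Then $w_\sigma\in C_-$ and $|w_{\sigma,1}|\ge n^6$.*

*Proof.* By (7), the margin of $z_k^+$ is at most $2\gamma_kP_t$. While $P_t\le1/\gamma_k$, each draw of this point therefore adds at least $e^{-2}\gamma_kK\ln^2n/n$ to $P_t$. Items 2 and 3 and the choice of $K$ give

$$P_{\sigma-1}\ge1/\gamma_k=10\ln n/\mu.$$

Plus steps increase $D_t$. Before time $\sigma$, every minus step uses an old point, whose margin is at least $-D_t$ by (7). When $D_t<-\ln n$, such a step has size at most $1/n$. So after $t_1$, an excursion of $D_t$ below $-\ln n$ loses at most one in its first step, and at most one in all its remaining steps. Hence $D_{\sigma-1}\ge-\ln n-2$, and

$$w_{\sigma-1,1}\ge9\ln n-2.$$

Since $\delta_kw_{\sigma-1,2}\le1$, the margin of $z_k^-$ is at most $-9\ln n+3$. The rate is at least $1/n$, so step $\sigma$ has size at least $e^{-3}n^8\ge n^7$. Adding this multiple of $(-1,1/n)$ to $w_{\sigma-1}$ proves the claim. □

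### 7.3. Constant Learning Rates

*Proof of Theorem 7.1(a).* We first show that the steps before $\sigma$ are small, using a standard drift argument (Hajek, 1982). Consider the process that skips every sample other than the old points and $z_k^+$. On $G_k$ it agrees with SGD before $\sigma$. Let

$$F(w)=\sum_{z\text{ old}}P(Z=z)\,e^{-w^Tz},$$

so that $F(0)\le1$. Below, $C$ and $c'$ denote positive constants depending only on $\mu$.

Suppose $F(w)\le2$. Then every old point has loss at most $2/\mu$. So does $z_k^+=\gamma_kz_0^+$. The next step therefore has length at most $3\eta/\mu\le1$, and its mean is within $C\eta\gamma_k$ of $-\eta\nabla F(w)$. The first two derivatives of $F$ are bounded within distance one of $w$. Also, the second coordinate of the gradient shows that $\|\nabla F\|\ge\mu F$.

Thus $F$ changes by at most $C\eta$ in one step. If $1\le F\le2$, Taylor's formula bounds its conditional mean change by

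$$-\eta\mu^2+C(\eta\gamma_k+\eta^2)\le-\eta\mu^2/2,$$

provided $T$ is large. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find that for small $c'$ the process $\exp(c'F/\eta)$ is a supermartingale while $F\in[1,2]$.

Each excursion into $[1,2]$ begins at a value at most $1+C\eta\le3/2$. It therefore exceeds $2$ with probability at most $e^{-c'/(2\eta)}$. There are at most $n\le\lceil\eta^{-2}\rceil$ excursions up to time $n$. We take $T$ so large that $ne^{-c'/(2\eta)}\le1/k$.

On $G_k$, outside this exceptional event, all steps before $\sigma$ have length at most one. Lemma 7.1 then applies with $t_1=0$.

From time $\sigma$ on, the argument is deterministic. Suppose that $w$ lies in one of the two cones, with $h=|w_1|\ge n^6$. A sample from the family of the same sign keeps $w$ in its cone and increases $h$. For the opposite family,

$$w^Tz_j^-\le-h/2\ \text{ on }C_+,\qquad w^T(1,1)\le-h/2\ \text{ on }C_-.\qquad(8)$$

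An opposite sample with $j\le k$ thus causes a step of size at least $n^{-2}e^{h/(2n)}\ge2h^2$, for large $n$. This moves $w$ into the other cone and replaces $h$ by at least $h^2$.

By item 1, every iterate from time $\sigma$ to time $T$ lies in one of the cones. By (8), each of them misclassifies an entire family. In particular, $\mathrm{err}(w_T)\ge1/2$.

For the average, let $t^*\le T-1$ be the last change of family, and put $h=|w_{t^*-1,1}|$. By item 5, at least $T/8-1$ squarings have already taken place, so $h>8T$. All iterates before $t^*$ have coordinates at most $2h$ in absolute value. The iterates from $t^*$ to $T-1$ lie in a single cone and have $|w_1|\ge h^2$.

Let $\zeta$ be any vector that (8) pairs with this cone, that is, any $z_j^-$ for $C_+$ or $(1,1)$ for $C_-$. Then

$$T\,v_T^T\zeta\le-h^2/2+4hT<0.$$

So $v_T$ also misclassifies an entire family. □

### 7.4. Decaying Learning Rates

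*Proof of Theorem 7.1(b).* In this proof $\eta_t=ct^{-a}$. Since $P(G_k)\to1$, almost surely $G_k$ occurs for infinitely many $k$. Fix such a sample path. It suffices to show that $w_{t,1}+w_{t,2}\le0$ infinitely often, because then the whole plus family is misclassified.

Suppose instead that $w_{t,1}+w_{t,2}>0$ for all $t\ge t_0$. Each later plus step has size at most $\eta_t$, so $P_t=o(t)$. By (7), $N_t\le8P_t/3$ for $t\ge t_0$. Thus $\|w_t\|=o(t)$ and $|D_t|=o(t)$, uniformly in $k$.

Take a large $k$ for which $G_k$ holds. We may assume the following:

- $t_0<s$ and $2s<\sigma$;
- $\eta_t\ln^2t\le1$ for all $t\ge s$;
- $D_{2s}\ge-\ln n$ and $\|w_{\sigma-1}\|_\infty\le n$;
- $cn^{-a}\ge K\ln^2n/n$, which is possible because $K\le\ln n$.

It remains to bound the minus steps. Suppose that an old $z_j^-$ is drawn at time $t>s$ with margin $m$. After the update its margin is at least

$$m+\eta_te^{-m}\ge1+\ln\eta_t.$$

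By item 4 it is drawn again within $\ln^2t$ steps. In between, minus steps only increase its margin, and plus steps decrease it by at most $\eta_t\ln^2t\le1$ in total. At that next draw its margin is at least $\ln\eta_t$, so the step has size at most one.

Every old $z_j^-$ is drawn in $(s,2s]$. Hence all minus steps in $(2s,\sigma)$ have size at most one. Lemma 7.1 with $t_1=2s$ now gives $w_{\sigma,1}+w_{\sigma,2}<0$, a contradiction. □

## 8. Conclusion

For convex nonincreasing margin losses, the $T^{-1/2}$ guarantee of Zhang (2004) extends from quadratic to quartic growth and no further. For regular losses beyond that point, the best rate over the procedures of Section 2 is of order $r_T^{-2}$, and a constant learning rate attains it.

The exclusion of the exponential loss was therefore necessary. Its distribution-free rate is only $(\ln T)^{-2}$, and a constant learning rate must be $O(\ln^2T/T)$ for universal consistency. Vanishing rates of larger order can make the classifier no better than chance on separable data in the plane. We have not determined whether non-monotone schedules can use a larger total learning rate when only the classification error matters.

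## References

Asi, H., & Duchi, J. C. (2019). Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, *29*.

Bartlett, P. L., & Traskin, M. (2007). AdaBoost is consistent. *Journal of Machine Learning Research*, *8*.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, *14*.

Jacobsen, A., & Cutkosky, A. (2023). Unconstrained online learning with unbounded losses. *ICML 2023*.

Lin, J., Rosasco, L., & Zhou, D.-X. (2016). Iterative regularization for learning with convex loss functions. *Journal of Machine Learning Research*, *17*.

Lin, J., & Zhou, D.-X. (2018). Online learning algorithms can converge comparably fast as batch learning. *IEEE Transactions on Neural Networks and Learning Systems*, *29*.

Telgarsky, M. (2022). Stochastic linear optimization never overfits with quadratically-bounded losses on general data. *COLT 2022*. arXiv:2202.06915.

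Wu, J., Braverman, V., & Lee, J. D. (2023). Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS 2023*.

Zhang, T. (2004). Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML 2004*.
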